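\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathcal{F}}
\newcommand\cL{\mathcal{L}}
\newcommand\bW{\mathbf{W}}
\newcommand\bV{\mathbf{V}}
\newcommand\bU{\mathbf{U}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{The PL$^*$ condition for wide neural networks from a single forward pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent fits wide neural networks to data even though their loss is not convex. Liu, Zhu and Belkin explained this by showing that the square loss satisfies the PL$^*$ condition in a ball around a random initialization. Their argument rests on a separately proved bound for the Hessian of the network. We give a short self-contained proof of their theorem, with no Hessian and no back-propagated vectors. Our observation is that the derivative of every hidden layer is nearly constant in the ball, provided its change is measured by Gaussian width. This follows from one induction running from the input to the output. The proof allows hidden layers of very different sizes, and it lowers the dependence of the required width on the radius from $R^{6L+2}$ to $R^2$.
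\end{abstract}

\section{Introduction}

Why does a local method find a global minimum of the loss of a large network? A convenient answer is that, near the starting point, the gradient of the loss can be small only where the loss itself is small. The aim of this paper is to give a simple proof of that fact.

Fitting a model $f(\bW;\bx)$ to data $\{(\bx_i,y_i)\}_{i=1}^n$ amounts to solving $\F(\bW)=\by$, where $\F(\bW)_i=f(\bW;\bx_i)$. The square loss $\cL(\bW)=\frac12\|\F(\bW)-\by\|^2$ is called $\mu$-PL$^*$ on a set if
\begin{equation}\label{eq:pl}
\tfrac12\|\nabla\cL(\bW)\|^2\ge\mu\,\cL(\bW)
\end{equation}
at all of its points. The main theorem of Liu, Zhu and Belkin \cite[Theorem 4]{LZB} concerns a network with $L$ hidden layers, the narrowest of which has $m$ neurons. It states that Eq.(\ref{eq:pl}) holds, with high probability, in the ball of radius $R$ around a Gaussian initialization once
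\begin{equation}\label{eq:old}
m=\tilde\Omega\left(\frac{nR^{6L+2}}{(\lambda_0-\mu\rho^{-2})^2}\right).
\end{equation}
Here $\lambda_0$ is the smallest eigenvalue of the initial tangent kernel, $\rho$ is a lower bound on the slope of the output activation, and $0<\mu<\lambda_0\rho^2$. We prove this with $R^2$ in place of $R^{6L+2}$ (Theorem~\ref{thm:main}).

\paragraph{Where the difficulty lies.}
One has to show that the gradient of the network, taken before the output activation, barely changes in the ball. A direct induction over layers in the Euclidean norm fails, because the Jacobian of a hidden layer does change by a quantity of order one. The proof in \cite{LZB} relies instead on the Hessian bound of \cite{LZB20}. That bound is obtained by cutting the Hessian into blocks, estimating $(2,2,1)$-norms of order 3 tensors, and controlling the $\infty$-norms of the back-propagated vectors throughout the ball.

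\paragraph{In Gaussian width, the direct induction works.}
At initialization, each neuron sees the preceding layer $\alpha\in\R^k$ through a read-out $\langle g,\alpha\rangle/\sqrt k$, with $g$ an independent Gaussian vector. So we measure a set of perturbations by the expected supremum of this read-out, which is its normalized Gaussian width. This quantity has three useful properties. A Gaussian weight matrix does not increase it on average, whatever the shape of the matrix (Lemma~\ref{lem:layer}). The coordinate-wise product of two perturbations, which is the error created by an activation, has Gaussian width smaller by a factor of $\sqrt m$ (Lemma~\ref{lem:product}). Finally, in the one-dimensional output layer, Gaussian width is the supremum norm up to a constant. Thus the induction hypothesis, read at the last layer, is the estimate we need.

The argument rests on Gaussian comparison and Gaussian concentration. These are the same two facts that give the textbook bound on the spectral norm of a Gaussian matrix.

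\subsection{Related work}

Near-constancy of the tangent kernel was discovered in \cite{JGH}, and finite-width analyses of deep smooth networks include \cite{Du,Lee,LZB20}. For layers of equal width, the dependence of the Hessian bound on the radius was already improved in \cite{BCZB}, within the scheme of \cite{LZB20}. The recent work \cite{Zhou} also treats equal widths, by perturbing both the forward activations and the backward matrices.

As pointed out in \cite{ZLB}, the analyses in \cite{Du,Lee,LZB20} assume equal or proportional widths, although Eq.(\ref{eq:old}) mentions only the smallest one. The paper \cite{ZLB} is the closest to ours in scope. It covers polynomially related widths, and general acyclic architectures, by a recursion of matrix Gaussian series for Hessian blocks. Its Hessian bound is $\tilde O(R^{L^2}/\sqrt m)$. Inductions on depth also appear in \cite{JGH,LZB22}, where the widths tend to infinity one after another.

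Our tools have clear precedents. Removing one layer at a time from a Gaussian average is standard in generalization theory \cite{BM}, and \cite{GSB} follows the Gaussian width of a set of \emph{inputs} through random layers. Part of Lemma~\ref{lem:layer} is a case of Chevet's inequality \cite[Section 8.7]{V}. Treating the largest coordinates of a product separately, as in Lemma~\ref{lem:product}, is a known device for product processes \cite{M}. What we add is the use of these tools on the derivatives with respect to the weights. The final passage from the tangent kernel to PL$^*$ is that of \cite{LZB}, and Section~\ref{sec:gd} follows the arguments of \cite{P,OS}.

\section{Notation and standard facts}

We write $\|\cdot\|$ for the Euclidean norm, also of a matrix or a tuple of matrices viewed as one vector, and $\odot$ for the coordinate-wise product. The network is
\begin{equation}\label{eq:net}
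\alpha^{(0)}=\bx,\qquad z^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt{m_{l-1}}},\qquad \alpha^{(l)}=\sigma_l(z^{(l)}),\qquad l=1,\dots,L+1,
\end{equation}
with $W^{(l)}\in\R^{m_l\times m_{l-1}}$, $m_0=d$ and $m_{L+1}=1$. Its output is $f=\alpha^{(L+1)}$, and $\tilde f=z^{(L+1)}$ is the output before activation. The smallest and largest of $m_1,\dots,m_L$ are denoted by $m$ and $M$. The initialization $\bW_0$ has independent $\mathcal N(0,1)$ entries, and $B(\bW_0,R)$ is the closed Euclidean ball.

Let $J(\bW)$ be the matrix with rows $\nabla\tilde f(\bW;\bx_i)$, and put $\lambda_0=\lambda_{min}(J(\bW_0)J(\bW_0)^T)$. The tangent kernel of $f$ is $K=D\F\,D\F^T$. We make explicit the usual regularity conditions, which enter \cite{LZB} through the Hessian bound.

\begin{assumption}\label{ass}
For some $\beta\ge1$, all inputs satisfy $\|\bx_i\|\le\beta\sqrt d$. For $l\le L$, we have $|\sigma_l(0)|\le\beta$, and both $\sigma_l$ and $\sigma_l'$ are $\beta$-Lipschitz. The output activation is differentiable, with $|\sigma_{L+1}'|\ge\rho>0$.
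\end{assumption}

Fix a failure probability $\delta\in(0,1)$ and put $\Lambda=\log(8nLM/\delta)$. The notation $X\lesssim Y$ means $X\le C\Lambda^cY$, where $C$ and $c$ depend only on $L$ and $\beta$.

\paragraph{Gaussian facts.}
Throughout, $g$ is a standard Gaussian vector of the appropriate dimension, independent of the network. For a continuous map $\theta\mapsto p_\theta$ from a compact set to a Euclidean space, let $\gamma(p)=\E_g\sup_\theta\langle g,p_\theta\rangle$.
\begin{itemize}
\item[(G1)] \emph{Sudakov--Fernique comparison} \cite[Theorem 7.2.11]{V}. If $\|p_\theta-p_{\theta'}\|\le\|s_\theta-s_{\theta'}\|$ for all $\theta,\theta'$, then $\gamma(p)\le\gamma(s)$. Comparing with the concatenation $\sqrt2(s,t)$, we also get
\[
\|p_\theta-p_{\theta'}\|\le\|s_\theta-s_{\theta'}\|+\|t_\theta-t_{\theta'}\|\ \ \forall\theta,\theta'
\quad\Longrightarrow\quad\gamma(p)\le\sqrt2\,\big(\gamma(s)+\gamma(t)\big).
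\]
\item[(G2)] \emph{Concentration} \cite[Theorem 5.6]{BLM}. A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\kappa\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$.
\item[(G3)] \emph{Maxima} \cite[Chapter 2]{BLM}. In dimension at most $M$, we have $\E\|g\|_\infty\le\sqrt{2\Lambda}$ and $\mathbb P(\|g\|_\infty>\sqrt{2\Lambda})\le2Me^{-\Lambda}$.
\end{itemize}

\section{Wide neural networks are PL$^*$ around their initialization}

In this section we first prove two lemmas about Gaussian width. We then carry them through the layers and deduce the PL$^*$ condition.

\subsection{Techniques for controlling Gaussian width}

Let $\Theta$ be the set of pairs $\theta=(\bU,\bV)$ of weight tuples with $\|\bU\|\le R$ and $\|\bV\|\le1$. Later $\bU$ will be the displacement from $\bW_0$, and $\bV$ a direction of differentiation.

\begin{defi}[Sizes of a family]
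A \emph{family} in $\R^k$ is a continuous map $t:\Theta\to\R^k$ that vanishes at $\theta=0$. Its normalized Gaussian width, its normalized radius and the size of its $m$ largest coordinates are
\[
\omega(t)=\frac{\gamma(t)}{\sqrt k},\qquad r(t)=\frac{\sup_\theta\|t_\theta\|}{\sqrt k},\qquad h(t)=\sup_\theta\max_{|S|\le m}\Big(\sum_{j\in S}t_{\theta,j}^2\Big)^{1/2}.
\]
We put $N(t)=\omega(t)+h(t)$.
\end{defi}

These are seminorms, and they satisfy
\begin{equation}\label{eq:basic}
\omega(t),\,h(t)\le\sup_\theta\|t_\theta\|,\qquad r(t)\le\sqrt{2\pi}\,\omega(t),\qquad r(t)\le\frac{h(t)}{\sqrt m}\ \text{ if }k\ge m.
\end{equation}
The first bound uses $\E\|g\|\le\sqrt k$. The second holds because $\gamma(t)\ge\E\max(0,\langle g,t_\theta\rangle)=\|t_\theta\|/\sqrt{2\pi}$ for each $\theta$. The third compares the average of all squared coordinates with the average of the $m$ largest.

\begin{lemma}[Gaussian layers preserve size]\label{lem:layer}
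Let $t$ be a fixed family in $\R^k$ with $k\ge m$. Let $G$ be a standard Gaussian $k'\times k$ matrix with $k'\le M$, and put $s=Gt/\sqrt k$. Each of the bounds $\omega(s)\lesssim\omega(t)$ and $N(s)\lesssim N(t)$ holds with probability at least $1-e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Given $g\in\R^{k'}$, the vector $G^Tg$ is $\|g\|$ times a standard Gaussian vector. Hence
\[
\E\,\omega(s)=\frac{\E\|g\|}{\sqrt{k'}}\,\omega(t)\le\omega(t).
\]
Next, $h(s)=\sup_{u,\theta}\langle G,ut_\theta^T\rangle/\sqrt k$, where $u$ runs over unit vectors with at most $m$ non-zero entries. We have $\|ut_\theta^T-u't_{\theta'}^T\|\le\|t_\theta-t_{\theta'}\|+\sqrt k\,r(t)\|u-u'\|$ and $\langle g,u\rangle\le\sqrt m\|g\|_\infty$. So (G1), (G3) and Eq.(\ref{eq:basic}) give
\[
\E\,h(s)\le\sqrt2\,\big(\omega(t)+r(t)\sqrt{2m\Lambda}\big)\lesssim N(t).
\]
By Eq.(\ref{eq:basic}), both $\omega(s)$ and $h(s)$ are $r(t)$-Lipschitz functions of $G$, and $r(t)\lesssim\omega(t)$. Now apply (G2) to $\omega(s)$ and to $N(s)$.
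\end{proof}

\begin{lemma}[Products are small]\label{lem:product}
For families $s,t$ in $\R^k$ with $m\le k\le M$,
\[
\omega(s\odot t)\lesssim N(s)N(t)/\sqrt m.
\]
\end{lemma}

\begin{proof}
By scaling, assume $N(s)=N(t)=1$. Let $\hat s,\hat t$ be obtained by clipping every coordinate to $[-1/\sqrt m,1/\sqrt m]$. Clipping is $1$-Lipschitz, so the increments of $\hat s\odot\hat t$ are at most $(\|s_\theta-s_{\theta'}\|+\|t_\theta-t_{\theta'}\|)/\sqrt m$. By (G1), $\omega(\hat s\odot\hat t)\le2\sqrt{2/m}$.

Fix $\theta$. Since $h(s),h(t)\le1$, at most $m$ coordinates of $s_\theta$ are clipped, and at most $m$ of $t_\theta$. Over each of these two sets, $\sum_j|s_{\theta,j}t_{\theta,j}|\le h(s)h(t)\le1$ by Cauchy--Schwarz. Clipping moves each product towards zero, so $\|s_\theta\odot t_\theta-\hat s_\theta\odot\hat t_\theta\|_1\le2$. Therefore $\omega(s\odot t-\hat s\odot\hat t)\le2\,\E\|g\|_\infty/\sqrt k\lesssim1/\sqrt m$.
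\end{proof}

\subsection{One forward pass shows that the gradient is nearly constant}

\begin{prop}[Near-constant gradient]\label{prop:grad}
Under Assumption~\ref{ass}, there is a number $A=C\Lambda^c$, with $C,c$ depending only on $L,\beta$, for which the following holds. If $0<R\le\sqrt m$, then with probability at least $1-\delta$, for all $i$ and all $\bW\in B(\bW_0,R)$,
\[
|\tilde f(\bW_0;\bx_i)|\le A,\qquad\|\nabla\tilde f(\bW;\bx_i)\|\le A,\qquad\|\nabla\tilde f(\bW;\bx_i)-\nabla\tilde f(\bW_0;\bx_i)\|\le\frac{AR}{\sqrt m}.
\]
\end{prop}

\begin{proof}
Fix an input $\bx=\bx_i$. Let $\zeta$ be one of the vectors $z^{(l)},\alpha^{(l)}$, evaluated at $\bW_0+\bU$, and let $\dot\zeta$ be its derivative there in the direction $\bV$. The subscript $0$ indicates evaluation at $\bU=0$. Then $\dot\zeta$, $\dot\zeta-\dot\zeta_0$ and $\zeta-\zeta_0$ are families, and they depend only on the first $l$ matrices of $\bW_0$. We show, for $\zeta=z^{(1)},\alpha^{(1)},\dots,\alpha^{(L)},z^{(L+1)}$ in turn, that
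\begin{equation}\label{eq:ind}
\|\zeta_0\|_\infty\lesssim1,\qquad N(\dot\zeta)\lesssim1,\qquad\omega(\dot\zeta-\dot\zeta_0)\lesssim R/\sqrt m.
\end{equation}
Note that $\zeta-\zeta_0=R\int_0^1\dot\zeta_{(\tau\bU,\,\bU/R)}\,d\tau$ is $R$ times an average of values of $\dot\zeta$. So Eq.(\ref{eq:ind}) also gives
\begin{equation}\label{eq:move}
N(\zeta-\zeta_0)\le R\,N(\dot\zeta)\lesssim R.
\end{equation}

For $z=z^{(1)}$, the entries of $z_0$ are centered Gaussians of variance at most $\beta^2$, so (G3) applies. Moreover $\dot z=\dot z_0=V^{(1)}\bx/\sqrt d$ has norm at most $\beta$. This starts the induction.

\paragraph{Step 1. Activation: from $z=z^{(l)}$ to $\alpha=\sigma_l(z)$, $l\le L$.}
Since $|\sigma_l(0)|,|\sigma_l'|\le\beta$, we have $\|\alpha_0\|_\infty\lesssim1$ and $h(\dot\alpha)\le\beta h(\dot z)\lesssim1$. With $a=\sigma_l'(z)-\sigma_l'(z_0)$, the chain rule reads
\[
\dot\alpha=\sigma_l'(z_0)\odot\dot z+a\odot\dot z,\qquad
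\dot\alpha-\dot\alpha_0=\sigma_l'(z_0)\odot(\dot z-\dot z_0)+a\odot\dot z.
\]
The vector $\sigma_l'(z_0)$ does not depend on $\theta$, so by (G1) multiplying by it increases $\omega$ by a factor of at most $\beta$. As $\sigma_l'$ is $\beta$-Lipschitz, (G1) and Eq.(\ref{eq:move}) give $N(a)\le\beta N(z-z_0)\lesssim R$. Lemma~\ref{lem:product} then gives $\omega(a\odot\dot z)\lesssim R/\sqrt m\le1$. Hence $\alpha$ satisfies Eq.(\ref{eq:ind}).

\paragraph{Step 2. Weights: from $\alpha=\alpha^{(l)}$ to $z=z^{(l+1)}$.}
Put $k=m_l$, and let $G,U,V$ be the $(l+1)$-th matrices of $\bW_0,\bU,\bV$. Condition on the earlier matrices of $\bW_0$, of which $G$ is independent. The entries of $z_0=G\alpha_0/\sqrt k$ are centered Gaussians of variance at most $\|\alpha_0\|_\infty^2$, so $\|z_0\|_\infty\lesssim1$ by (G3). Differentiating $z=(G+U)\alpha/\sqrt k$ gives
\[
\dot z=\frac{G\dot\alpha}{\sqrt k}+\frac{V\alpha_0}{\sqrt k}+\xi,\qquad
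\dot z-\dot z_0=\frac{G(\dot\alpha-\dot\alpha_0)}{\sqrt k}+\xi,\qquad
\text{where }\ \xi=\frac{U\dot\alpha+V(\alpha-\alpha_0)}{\sqrt k}.
\]
By Lemma~\ref{lem:layer}, $N(G\dot\alpha/\sqrt k)\lesssim1$ and $\omega(G(\dot\alpha-\dot\alpha_0)/\sqrt k)\lesssim R/\sqrt m$. For the other terms the Euclidean norm, which dominates $\omega$ and $h$, is enough. By Eq.(\ref{eq:basic}) and Eq.(\ref{eq:move}),
\[
\|V\alpha_0\|/\sqrt k\le\|\alpha_0\|_\infty\lesssim1,\qquad
\|\xi\|\le R\,r(\dot\alpha)+r(\alpha-\alpha_0)\lesssim R/\sqrt m\le1.
\]
Hence $z$ satisfies Eq.(\ref{eq:ind}), and the induction is complete.

\medskip
For each input and each weight matrix we used the tail bound in (G3) once and Lemma~\ref{lem:layer} at most twice. The total failure probability is at most $n(L+1)(2M+2)e^{-\Lambda}\le\delta$. Finally, $\zeta=z^{(L+1)}=\tilde f$ is a scalar. So $r(\dot\zeta)$ and $r(\dot\zeta-\dot\zeta_0)$ are the suprema over the ball of $\|\nabla\tilde f(\bW)\|$ and $\|\nabla\tilde f(\bW)-\nabla\tilde f(\bW_0)\|$. The claim follows from Eq.(\ref{eq:ind}) and $r\le\sqrt{2\pi}\,\omega$.
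\end{proof}

\subsection{A nearly constant gradient gives the PL$^*$ condition}

\begin{thm}[Large width $\Rightarrow$ PL$^*$ condition]\label{thm:main}
Let the network in Eq.(\ref{eq:net}) satisfy Assumption~\ref{ass}, let $R>0$, and let $A$ be the polylogarithmic factor of Proposition~\ref{prop:grad}. With probability at least $1-\delta$, the following holds for every $\mu\in(0,\lambda_0\rho^2)$. If
\begin{equation}\label{eq:width}
m\ge81A^4\,\frac{nR^2}{(\lambda_0-\mu\rho^{-2})^2},
\end{equation}
then $\lambda_{min}(K(\bW))\ge\mu$ throughout $B(\bW_0,R)$, and the square loss is $\mu$-PL$^*$ there for all labels $\by$.
\end{thm}

\begin{proof}
Take the event of Proposition~\ref{prop:grad} for the radius $\min(R,\sqrt m)$. On it, $\lambda_0\le\|\nabla\tilde f(\bW_0;\bx_1)\|^2\le A^2$. Thus Eq.(\ref{eq:width}) forces $R\le\sqrt m$, and the proposition covers the whole ball. Put $\nu=\mu\rho^{-2}$. Summing over the $n$ rows, for $\bW$ in the ball,
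\begin{equation}\label{eq:jac}
\|J(\bW)-J(\bW_0)\|\le\varepsilon:=AR\sqrt{\frac nm}\le\frac{\lambda_0-\nu}{9\sqrt{\lambda_0}}\le\sqrt{\lambda_0}-\sqrt\nu.
\end{equation}
Hence $\|J(\bW)^Tu\|\ge(\sqrt{\lambda_0}-\varepsilon)\|u\|\ge\sqrt\nu\,\|u\|$ for all $u\in\R^n$. Now $D\F=\Sigma J$, where $\Sigma$ is diagonal with entries $\sigma_{L+1}'(\tilde f(\bW;\bx_i))$. So for all $v\in\R^n$,
\[
v^TK(\bW)v=\|J(\bW)^T\Sigma v\|^2\ge\nu\rho^2\|v\|^2=\mu\|v\|^2.
\]
For $v=\F(\bW)-\by$ the left side is $\|\nabla\cL(\bW)\|^2$, and we obtain Eq.(\ref{eq:pl}).
\end{proof}

\begin{remark}
Eq.(\ref{eq:width}) asks for no more than Eq.(\ref{eq:old}) when $R\ge1$, and for a fixed $R<1$ the two differ by a constant. The logarithms, left implicit in \cite{LZB}, are here powers of $\log(8nLM/\delta)$. As in \cite{LZB}, the bound $|\sigma_{L+1}'|\ge\rho$ is needed only at the values attained in the ball. With several outputs, one applies Proposition~\ref{prop:grad} to each output and lets $n$ count the scalar equations.
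\end{remark}

\begin{remark}
Our $\lambda_0$ belongs to the kernel of $\tilde f$, which is how it is used in Step 2 of the proof of \cite[Theorem 4]{LZB}. If $|\sigma_{L+1}'|\le1$, then $\lambda_{min}(K(\bW_0))\le\lambda_0$, so the theorem also holds with the kernel of $f$. This substitution is not valid in general: for $n=1$ and $\sigma_{L+1}(z)=2z$, Eq.(\ref{eq:pl}) at $\bW_0$ requires $\mu\le K(\bW_0)$ unless the loss is zero, whereas $\rho^2=4$.
\end{remark}

\section{The same estimate gives a solution and fast convergence of GD}\label{sec:gd}

The Hessian bound is used a second time in \cite{LZB}, to obtain the smoothness needed for convergence of gradient descent (Theorem 8 there). We show that Eq.(\ref{eq:jac}) suffices for this purpose too. Write $\bW_{t+1}=\bW_t-\eta\nabla\cL(\bW_t)$ and $\cL_t=\cL(\bW_t)$.

\begin{thm}[Large width $\Rightarrow$ convergence of GD]\label{thm:gd}
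Assume also that $\sigma_{L+1}$ and $\sigma_{L+1}'$ are $\beta$-Lipschitz. On the event of Theorem~\ref{thm:main}, let $\mu\in(0,\lambda_0\rho^2)$ satisfy Eq.(\ref{eq:width}) and $R\ge\sqrt{8\cL_0/\mu}$. Put $b=nA^2(\beta^2+\beta\sqrt{2\cL_0})$. For $0<\eta\le1/(2b)$, gradient descent converges to a solution of $\F(\bW)=\by$ in $B(\bW_0,R)$, and
\[
\cL_t\le(1-\eta\mu)^t\cL_0.
\]
\end{thm}

\begin{proof}
Suppose inductively that $\cL_t\le\cL_0$ and $\|\bW_t-\bW_0\|+\sqrt{8\cL_t/\mu}\le R$. We may assume $\cL_t>0$. Let $u=\Sigma(\F-\by)$ and $p=\nabla\cL=J^Tu$, all evaluated at $\bW_t$. We have $\|p\|^2\le2b\cL_t$ and $\mu\le\beta^2A^2\le b$. So $\eta\|p\|\le\sqrt{8\cL_t/\mu}$, and the next step stays in the ball.

The vector of outputs $\tilde f(\cdot\,;\bx_i)$ moves by $q=-\eta\bar Jp$, where $\bar J$ is the average of $J$ along the step. Eq.(\ref{eq:jac}) gives $\|\bar J-J\|\le2\varepsilon$ and $\|p\|\ge(\sqrt{\lambda_0}-\varepsilon)\|u\|\ge8\varepsilon\|u\|$. Hence $\langle u,q\rangle\le-\frac34\eta\|p\|^2$, while $\|q\|^2\le nA^2\eta^2\|p\|^2$. Expanding the square and using the two Lipschitz bounds on the output activation,
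\[
\cL_{t+1}\le\cL_t+\langle u,q\rangle+\tfrac12\big(\beta^2+\beta\sqrt{2\cL_t}\big)\|q\|^2\le\cL_t-\tfrac\eta2\|p\|^2\le(1-\eta\mu)\cL_t.
\]
Since $\|p\|\ge\sqrt{2\mu\cL_t}$, the middle inequality also gives
\[
\|\bW_{t+1}-\bW_t\|=\eta\|p\|\le\frac{2(\cL_t-\cL_{t+1})}{\sqrt{2\mu\cL_t}}\le\sqrt{8/\mu}\,\big(\sqrt{\cL_t}-\sqrt{\cL_{t+1}}\big).
\]
This closes the induction and shows that the path has finite length. Its limit lies in the ball and has zero loss.
\end{proof}

\begin{remark}
The bound $|\tilde f(\bW_0;\bx_i)|\le A$ controls $\cL_0$, so $R$ can be chosen before initialization. If the initial residual is counted as a constant, as in \cite[Theorem 8]{LZB}, the required width is $\tilde\Omega\big(n\mu^{-1}(\lambda_0-\mu\rho^{-2})^{-2}\big)$. The factor $\mu^{-1}$ replaces $\mu^{-(6L+2)}$.
\end{remark}

\section{Concluding comments}

We have derived the PL$^*$ condition for wide networks from three bounds, Eq.(\ref{eq:ind}), which pass from each layer to the next. We close with comments on the scope of the argument.

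\paragraph{Equal widths.}
If all hidden layers have $m$ neurons, $h$ is just the largest Euclidean norm in the family. Lemma~\ref{lem:product} then reduces to $\langle g,s\odot t\rangle\le\|g\|_\infty\|s\|\|t\|$, and the bound on $h$ in Lemma~\ref{lem:layer} follows from the spectral norm of $G$. Clipping and sparse vectors are needed only for unequal widths.

\paragraph{The power of the radius is optimal.}
Take $L=d=n=1$, $\bx=1$, $y\ne0$ and identity activations. Then $\lambda_0=\|\bW_0\|^2/m$ is close to $2$. The origin is a critical point with positive loss, at distance about $\sqrt{2m}$ from $\bW_0$. So PL$^*$ in a ball of radius $R$ requires a width of order at least $R^2$.

\paragraph{What is not covered.}
We do not bound the Hessian itself, and we do not revisit the extensions in \cite{LZB} to SGD or to convolutional and residual networks. The largest width still enters through $\log M$. For fixed $n$, $R$, $\delta$ and $\lambda_0-\mu\rho^{-2}$, this permits $M$ as large as $\exp(m^{c'})$ for some $c'>0$, beyond the polynomial range of \cite{ZLB}. We leave open whether $M$ can be removed altogether.

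\end{document}
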